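# Causal robust optimization over martingales under parabolic scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributionally robust optimization over continuous martingale laws when the ambiguity set is a causal, rather than bicausal, transport ball for the quadratic variation cost. In discrete time the two choices give the same sensitivity. In continuous time they do not. We show that the causal cost sees only volatility: its lower semicontinuous envelope is a causal Bures–Wasserstein transport problem between the two volatility processes, and no envelope is needed if the target has a Brownian filtration. Thus Heston models that differ only in their correlation are at causal distance zero. We characterize the reference models whose causal balls shrink to a point. Regime-switching models are among them, and for these we obtain an exact expansion of the robust value, of order $\delta\sqrt{\log(1/\delta)}$. For deterministic volatility the causal and bicausal problems coincide.

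*Keywords:* distributionally robust optimization, causal optimal transport, noncanonical representation, Ocone martingale, Wonham filter.

## 1 Introduction

A robust price is the largest expected payoff over all martingale models near a reference model $\mu$. Jiang and Obłój (2024) measure nearness by adapted optimal transport and differentiate the robust value in the size of the neighbourhood. They observe that in continuous time the martingale problem requires the *parabolic* cost $[X-Y]_T$. Their unconstrained problem uses causal couplings. For the martingale problem they switch to bicausal couplings and describe the switch as technical. We ask what happens without it.

For $\bullet\in\{\mathfrak c,\mathfrak{bc}\}$, let $d_\bullet$ be the optimal causal or bicausal transport cost for $[X-Y]_T$, and set
$$V_\bullet(\delta)=\sup\{E_\nu[f]:\ \nu\in\mathscr M(\mathcal X),\ d_\bullet(\mu,\nu)\le\delta^2\},\tag{1.1}$$
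where $\mathscr M(\mathcal X)$ is the set of regular martingale laws defined in Section 2. In discrete time the two values have the same derivative at zero (Remark 4.8). In continuous time a new mechanism appears. Under a causal coupling, $Y$ need only be a martingale in its own filtration. It may have a drift in the joint filtration, and this drift costs nothing. We determine what such a hidden drift can achieve.

Our first result identifies the causal cost. Let $a$ and $b$ be the instantaneous covariances of $X$ and $Y$, and let $\mathsf B$ be the Bures–Wasserstein distance. Theorem 4.1 shows that
$$d_{\mathfrak c}(\mu,\nu)=\min_{\pi\in\Pi_{\mathfrak c}(\mu,\nu)}E_\pi\int_0^T\mathsf B(a_t,b_t)^2\,dt\tag{1.2}$$
for every $\mu$ and every $\nu$ with a Brownian filtration. For arbitrary $\nu$, the right-hand side is the lower semicontinuous envelope of $d_{\mathfrak c}(\mu,\cdot)$, and it defines the same robust value.

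It follows that $V_{\mathfrak c}(0+)$ can exceed $E_\mu[f]$. Theorem 4.5 identifies this limit and characterizes the models for which it equals $E_\mu[f]$ for all $f$. The price must be Gaussian given its volatility, and the volatility must carry no diffusive information while the price moves. Black–Scholes and Heston models fail this test.

Regime-switching models pass it, but their causal sensitivity is still infinite. For $f(X)=g(X_T)$, Theorem 4.6 gives
$$V_{\mathfrak c}(\delta)=E_\mu[f]+\big(2\sqrt K+o(1)\big)\,\delta\sqrt{\log(1/\delta)},\qquad K=E_\mu\sum_{t:\,\Delta\sigma_t\neq0}\sigma_{t-}^2\Big(\frac{\Delta_t\,\partial_xu}{\Delta\sigma_t}\Big)^2.\tag{1.3}$$
Here $\sigma$ is the volatility and $\Delta_t\,\partial_xu$ is the jump of the option's delta at a change of regime. In contrast, $V_{\mathfrak{bc}}(\delta)=E_\mu[f]+O(\delta)$. For the Wiener measure, the case treated by Jiang and Obłój, the switch is indeed harmless (Proposition 4.4).

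The bicausal quadratic variation distance is due to Backhoff-Veraguas et al. (2020a), and Cont and Lim (2024) describe bicausal couplings of diffusions. Expansions of martingale robust values in discrete time are given by Sauldubois and Touzi (2024) and Sauldubois (2026). Bartl et al. (2023) treat balls around the coefficients of an Itô process. One-sided causal transport in continuous time was developed by Lassalle (2018) and Acciaio et al. (2020), and its stability by Jiang and Lim (2026). To our knowledge, none of these works determines the causal parabolic cost for random volatility.

The closest work is Backhoff et al. (2026). They study causal transport from a Markov chain to a fixed diffusion law, for Lipschitz running and terminal costs. The use of the filter as a state variable, controlled by a conditionally centred drift, comes from their paper. We also use the Brownian transformation of Jeulin and Yor (1990), and an orthogonality argument from the theory of Ocone martingales (Ocone, 1993; Vostrikova and Yor, 2000). The logarithm in (1.3) has the same origin as the one in the small-noise filtering error of Khasminskii and Zeitouni (1996).

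Section 2 fixes notation and Section 3 states the main tool. Section 4 contains the results, which are proved in Sections 5–7. Section 8 proves the lemma of Section 3.

## 2 Preliminaries

### 2.1 Notations

Let $\mathcal X=C_0([0,T];\mathbb R^d)$ with the uniform norm. All filtrations satisfy the usual conditions, and $\mathbb F^X$ is the one generated by $X$. We write $[\![X]\!]$ for the matrix quadratic variation and $[X]$ for its trace. A *regular martingale* is a continuous square-integrable martingale, starting at $0$, with absolutely continuous $[\![X]\!]$. The set of their laws is $\mathscr M(\mathcal X)$. For regular martingales $X$ and $Y$ we write $d[\![X]\!]=a\,dt$ and $d[\![Y]\!]=b\,dt$. Payoffs $f:\mathcal X\to\mathbb R$ are continuous and satisfy $|f(\omega)|\le C(1+\|\omega\|_\infty^2)$.

Matrices carry the Frobenius norm. For positive semidefinite $A$ and $B$, let
$$\mathsf B(A,B)^2=\operatorname{tr}A+\operatorname{tr}B-2\operatorname{tr}(A^{1/2}BA^{1/2})^{1/2}.$$
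Then $\mathsf B$ is a continuous metric, $\mathsf B^2$ is jointly convex and 1-homogeneous, and
$$\mathsf B(FF^\intercal,GG^\intercal)=\min_{O\text{ orthogonal}}\|F-GO\|\tag{2.1}$$
for $d\times m$ matrices $F$ and $G$ (Bhatia et al., 2019).

We use three standard facts on weak convergence. The first two are in Jacod and Shiryaev (2003, VI.4.13, VI.6.29 and IX.1.17).

- **(W1)** Continuous martingales starting at $0$ are tight if their scalar brackets are tight in $C([0,T])$.
- **(W2)** If continuous martingales $Y^n$ converge in law to $Y$, then $Y$ is a local martingale and $(Y^n,[\![Y^n]\!])\to(Y,[\![Y]\!])$ in law.
- **(W3)** If $\pi_n\to\pi$ weakly with a fixed first marginal, then $\int\varphi\,d\pi_n\to\int\varphi\,d\pi$ for every bounded $\varphi(x,y)$ that is Borel in $x$ and continuous in $y$.

### 2.2 Causal optimal transport

A filtration is *immersed* in a larger one if its martingales remain martingales. A coupling is causal if and only if $\mathbb F^X$ is immersed in $\mathbb F^{X,Y}$ (Acciaio et al., 2020, Remark 2.3). It is bicausal if $\mathbb F^Y$ is immersed as well.

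A *causal extension* of $\mu$ is a filtered space $(\Omega,\mathbb H,P)$ carrying $X\sim\mu$, with $\mathbb F^X$ immersed in $\mathbb H$. Causal couplings are exactly the laws of pairs $(X,Y)$ with $Y$ continuous and adapted on a causal extension. We may add independent variables to $\mathcal H_0$, or an independent Brownian motion to $\mathbb H$, without losing immersion.

Let $c_N(X,Y)$ be the sum of the squared increments of $X-Y$ over the uniform partition with $N$ intervals. For a coupling $\pi$ of $\mu,\nu\in\mathscr M(\mathcal X)$, define
$$C(\pi)=\liminf_{N\to\infty}E_\pi[c_N(X,Y)],\qquad v(\pi)=E_\pi\int_0^T\mathsf B(a_t,b_t)^2\,dt,$$
and
$$d_\bullet(\mu,\nu)=\inf_{\Pi_\bullet(\mu,\nu)}C,\qquad d_{\rm vol}(\mu,\nu)=\inf_{\Pi_{\mathfrak c}(\mu,\nu)}v.$$
Since $c_N(X,0)$ and $c_N(Y,0)$ converge in $L^1$, the variables $c_N(X,Y)$ are uniformly integrable. Hence $E_\pi[c_N(X,Y)]\to E_\pi[X-Y]_T$ whenever $X-Y$ is a semimartingale.

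This covers all bicausal couplings. For Lipschitz $f$, Doob's inequality then gives
$$0\le V_{\mathfrak{bc}}(\delta)-E_\mu[f]\le2\operatorname{Lip}(f)\,\delta.\tag{2.2}$$

## 3 A tool from stochastic calculus

Adding a drift to a Brownian motion can produce another Brownian motion, as in Lévy's noncanonical representations. The next lemma says that the result can be made to follow any adapted process with Wiener law.

**Lemma 3.1 (Tracking).** *Let $W$ be an $m$-dimensional $\mathbb H$-Brownian motion. Let $L$ be a continuous $\mathbb H$-adapted process whose law is the $m$-dimensional Wiener measure. After adding independent variables to $\mathcal H_0$, there are adapted processes $L^n$ with Wiener law such that $L^n-W$ is absolutely continuous and $\|L^n-L\|_\infty\to0$ in probability.*

Nothing is assumed about the dependence between $L$ and $W$. For example, $L=-W$ is allowed. The lemma is related in spirit to the approximations of Émery (2005), which use rotations where we use drifts.

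## 4 The causal martingale problem

### 4.1 The causal cost

**Theorem 4.1.** *Let $\mu,\nu\in\mathscr M(\mathcal X)$.*

1. *The infimum defining $d_{\rm vol}(\mu,\nu)$ is attained. It is the least value of $\liminf_nd_{\mathfrak c}(\mu,\nu_n)$ over sequences $\nu_n\to\nu$ weakly in $\mathscr M(\mathcal X)$. In particular, $d_{\rm vol}\le d_{\mathfrak c}$.*
2. *If $\mathbb F^Y$ is generated under $\nu$ by a finite-dimensional Brownian motion, then $d_{\mathfrak c}(\mu,\nu)=d_{\rm vol}(\mu,\nu)$.*
3. *For every payoff $f$ and every $\delta>0$,*
$$V_{\mathfrak c}(\delta)=\sup\{E_{\nu'}[f]:\ \nu'\in\mathscr M(\mathcal X),\ d_{\rm vol}(\mu,\nu')\le\delta^2\}.$$

**Remark 4.2.** Suppose both volatilities are autonomous, meaning that $\mathbb F^{[\![X]\!]}$ is immersed in $\mathbb F^X$, and likewise for $Y$. Each price is then bicausally coupled to its own bracket. By gluing causal couplings (Jiang and Lim, 2026, Lemma 3.5), $d_{\rm vol}$ is the value of a causal transport problem between the two bracket laws. The dependence between price and volatility drops out.

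**Example 4.3.** Let $\mu_\rho$ be the law of
$$X=\int\sqrt{\mathsf v}\,\big(\rho\,d\beta+\sqrt{1-\rho^2}\,d\beta^\perp\big),$$
where $\mathsf v$ is a Heston variance with positive parameters driven by $\beta$, and $|\rho|<1$. Then $\mathbb F^X=\mathbb F^{\beta,\beta^\perp}$. Replacing $\rho$ by any predictable process in $[-1,1]$ gives an adapted martingale with the same bracket. Hence $V_{\mathfrak c}(0+)$ is at least the worst-case price under completely uncertain correlation. Moreover,
$$d_{\mathfrak c}(\mu_\rho,\mu_{\rho'})=d_{\mathfrak c}(\mu_{\rho'},\mu_\rho)=0\qquad\text{for all }\rho,\rho'\in(-1,1).$$
So the symmetrized causal cost does not separate laws. In discrete time it induces the same topology as the bicausal distance (Backhoff-Veraguas et al., 2020b).

Similarly, let $X=S-S_0$ for a Black–Scholes price $S$. The law of $-X$ is at causal distance zero from that of $X$. Even the ball of radius zero therefore contains a model with negative prices.

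**Proposition 4.4.** *If $a$ is deterministic, then for all $\nu\in\mathscr M(\mathcal X)$,*
$$d_{\mathfrak c}(\mu,\nu)=d_{\mathfrak{bc}}(\mu,\nu)=E_\nu\int_0^T\mathsf B(a_t,b_t)^2\,dt.$$

Thus the parabolic sensitivity theorem of Jiang and Obłój (2024, Theorem 4.17) is unchanged by a causal penalty. For scalar Brownian motion, the bicausal formula appears in Backhoff-Veraguas and Zhang (2024).

### 4.2 The limit of small balls

Let $\mathscr N(\mu)=\{\nu\in\mathscr M(\mathcal X):d_{\rm vol}(\mu,\nu)=0\}$. By Theorem 4.1, these are the laws of adapted processes $Y$ on causal extensions that are martingales in their own filtration and satisfy $[\![Y]\!]=[\![X]\!]$. We call $\mu$ *rigid* if $\mathscr N(\mu)=\{\mu\}$.

**Theorem 4.5.** *For every payoff $f$,*
$$V_{\mathfrak c}(0+)=\max_{\nu\in\mathscr N(\mu)}E_\nu[f].$$
*The law $\mu$ is rigid if and only if both of the following hold.*

- **(R1)** *$X$ is an Ocone martingale: given $[\![X]\!]$, it is a centred Gaussian process with independent increments and covariance $[\![X]\!]$.*
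- **(R2)** *For every bounded continuous $\mathbb F^{[\![X]\!]}$-martingale $N$, the measures $d[N]$ and $d[X]$ are almost surely mutually singular.*

If $\mu$ is not rigid, then $V_{\mathfrak c}(0+)>E_\mu[f]$ for some bounded Lipschitz $f$, in contrast with (2.2). The uncorrelated Heston model satisfies (R1) but not (R2).

### 4.3 Sensitivity under regime switching

Let $d=1$. Let $Z$ be a Markov chain on $\{1,\dots,n\}$ with generator $Q=(q_{ij})$ and a deterministic initial state. Let $W$ be an independent Brownian motion, and let $s_1,\dots,s_n>0$ be distinct. We take for $\mu$ the law of
$$X=\int\sigma\,dW,\qquad\sigma_t=s_{Z_t}.$$
Here $\mathbb F^X=\mathbb F^{Z,W}$. The filtration $\mathbb F^{[\![X]\!]}=\mathbb F^Z$ has no nonconstant continuous martingale, so $\mu$ is rigid.

Let $g$ be smooth, with bounded derivatives of every positive order. The prices $u_i(t,x)=E[g(x+X_T-X_t)\mid Z_t=i]$ solve
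$$\partial_tu_i+\tfrac12s_i^2\partial_x^2u_i+\sum_jq_{ij}u_j=0,\qquad u_i(T,\cdot)=g.\tag{4.1}$$
For $i\ne j$ put
$$D_{ij}=\partial_x(u_j-u_i),\qquad\gamma_{ij}=\frac{s_i^2D_{ij}^2}{(s_j-s_i)^2}.$$
For an array of functions $\psi=(\psi_{ij})$, write
$$\langle\psi\rangle=E\int_0^T\sum_{j\ne Z_t}q_{Z_tj}\,\psi_{Z_tj}(t,X_t)\,dt.$$

**Theorem 4.6.** *Let $f(X)=g(X_T)$ and $K=\langle\gamma\rangle$. Then*
$$\lim_{\delta\downarrow0}\frac{V_{\mathfrak c}(\delta)-E_\mu[f]}{\delta\sqrt{\log(1/\delta)}}=2\sqrt K.$$

Compensating the jumps of $Z$ shows that $K$ is the constant in (1.3). Since
$$D_{ij}(t,x)=\tfrac12(T-t)(s_j^2-s_i^2)g'''(x)+o(T-t),$$
we have $K>0$ unless $g$ is affine or $Z$ is constant.

**Remark 4.7.** The proof constructs asymptotically worst-case models. After a change of regime, the adversary briefly keeps the old volatility and announces the change through a steep drift. The drift is conditionally centred, so the price remains a martingale in its own filtration. This creates a leverage effect that the reference model lacks.

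### 4.4 Further remarks

**Remark 4.8.** The effect is specific to continuous time. In discrete time, a causal coupling of martingale laws satisfies $E_\pi[h_k(Y)\cdot(\Delta Y_k-\Delta X_k)]=0$ for every bounded predictable $h$. The upper bound in the proof of Theorem 4.6 of Jiang and Obłój (2024) therefore holds for causal couplings, with $h(Y)$ in place of $h(X)$ for continuous $h$. So the causal and bicausal sensitivities agree for each fixed number of periods.

We do not claim that $d_{\mathfrak c}=d_{\rm vol}$ for targets with arbitrary filtrations, and Theorem 4.1(3) does not need this. We also do not compute the correction to $V_{\mathfrak c}(0+)$ in non-rigid models.

## 5 Proofs for the causal cost

**Lemma 5.1.** *(a) Every coupling $\pi$ of two laws in $\mathscr M(\mathcal X)$ satisfies $C(\pi)\ge v(\pi)$.*

*(b) Let $\nu_n\to\nu$ weakly in $\mathscr M(\mathcal X)$ and $\pi_n\in\Pi_{\mathfrak c}(\mu,\nu_n)$. Then a subsequence of $(\pi_n)$ converges to some $\pi\in\Pi_{\mathfrak c}(\mu,\nu)$ with $v(\pi)\le\liminf_nv(\pi_n)$.*

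*Proof.* Let
$$S_k=\sum_J\mathsf B\Big(\int_Ja\,dt,\int_Jb\,dt\Big)^2,$$
where $J$ runs over the dyadic intervals of generation $k$. Convexity and homogeneity give $S_k\le\int_0^T\mathsf B(a,b)^2dt$. Lebesgue differentiation and Fatou's lemma then give $v(\pi)=\sup_kE_\pi[S_k]$.

(a) Fix $J$. Let the columns of $F$ and $G$ be the increments of $X$ and $Y$ over those intervals of the $N$th partition that end in $J$. By (2.1), $\|F-G\|^2\ge\mathsf B(FF^\intercal,GG^\intercal)^2$. As $N\to\infty$, we have $FF^\intercal\to\int_Ja\,dt$ and $GG^\intercal\to\int_Jb\,dt$ in probability. Summing over $J$ and applying Fatou's lemma gives $C(\pi)\ge E_\pi[S_k]$.

(b) Pass to a subsequence that realizes the lower limit and, by tightness, converges to some $\pi$. Causality means that
$$E\big[\varphi(Y_{\cdot\wedge t})\big(\psi(X)-E[\psi(X)\mid\mathcal F_t^X]\big)\big]=0$$
for all $t$ and all bounded continuous $\varphi,\psi$. This passes to the limit by (W3). By (W2), the pairs $(X,Y)$ converge jointly with both brackets. Since $S_k$ is a nonnegative continuous function of the brackets, $E_\pi[S_k]\le\liminf_nv(\pi_n)$. ∎

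**Proposition 5.2.** *On a causal extension of $\mu$, let $L$ be adapted with $m$-dimensional Wiener law, where $m\ge d$. Let $\tau$ be a square-integrable predictable functional on Wiener space with values in $\mathbb R^{d\times m}$. Let $\nu$ be the law of $\int\tau(L)\,dL$, the integral being taken in $\mathbb F^L$. Then*
$$d_{\mathfrak c}(\mu,\nu)\le E\int_0^T\mathsf B\big(a_t,\tau_t(L)\tau_t(L)^\intercal\big)^2dt.$$

*Proof.* After an extension, $X=\int\sigma\,dW$, where $\sigma=(a^{1/2},0)$ and $W$ is an $m$-dimensional $\mathbb H$-Brownian motion. By (2.1) and measurable selection, there is a predictable orthogonal process $O$ with
$$\|\sigma-\tau(L)O\|=\mathsf B\big(a,\tau(L)\tau(L)^\intercal\big).$$
Apply Lemma 3.1 to $L$ and the Brownian motion $\int O\,dW$. Set $Y^n=\int\tau(L^n)\,dL^n$, computed in $\mathbb F^{L^n}$. The law of $(X,Y^n)$ belongs to $\Pi_{\mathfrak c}(\mu,\nu)$. We claim that
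$$\lim_{N\to\infty}E[c_N(X,Y^n)]=E\int_0^T\|\sigma-\tau(L^n)O\|^2dt.\tag{5.1}$$

If $\tau$ is bounded and simple, then $Y^n$ is an $\mathbb H$-semimartingale with martingale part $\int\tau(L^n)O\,dW$, and (5.1) follows. Replacing $\tau$ by $\tilde\tau$ changes $E[c_N(X,Y^n)]^{1/2}$ by at most $\|\tau-\tilde\tau\|_{L^2}$, uniformly in $N$, by the Itô isometry in $\mathbb F^{L^n}$. The square root of the right-hand side obeys the same bound. So (5.1) holds in general.

Finally, $\tau(L^n)\to\tau(L)$ in $L^2(P\otimes dt)$. To see this, approximate the map $\tau$, with values in $L^2([0,T])$, by bounded continuous maps, and use that $L^n$ and $L$ have the same law. Now let $n\to\infty$ in (5.1). ∎

*Proof of Theorem 4.1.* Lemma 5.1 gives attainment and the lower bound in (1). Fix an optimal coupling $\pi$ for $d_{\rm vol}(\mu,\nu)$, realized on a causal extension.

For (2), martingale representation gives $Y=\int\tau(L)\,dL$, where $L$ generates $\mathbb F^Y$. Add independent coordinates to $L$ if its dimension is less than $d$. Proposition 5.2 yields $d_{\mathfrak c}(\mu,\nu)\le v(\pi)$.

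Now let $\nu$ be arbitrary. Enlarge $\mathbb F^Y$ by an independent Brownian motion to a filtration $\mathbb G\subset\mathbb H$ in which $Y=\int b^{1/2}dB$ for a $\mathbb G$-Brownian motion $B$. Approximate $b^{1/2}$ in $L^2(P\otimes dt)$ by
$$\tau=\sum_k\xi_k1_{(t_{k-1},t_k]},$$
where the grid is deterministic and each $\xi_k$ is $\mathcal G_{t_{k-1}}$-measurable with finitely many values.

We construct variables $U_k$ inductively. Divide $[0,1]$ into intervals whose lengths are the conditional probabilities of the values of $\xi_k$ given $(B_{\cdot\wedge t_{k-1}},U_1,\dots,U_{k-1})$. Using a fresh independent variable, draw $U_k$ uniformly from the interval of the realized value. Then $U_k$ is uniform, $\mathcal H_{t_{k-1}}$-measurable, and independent of the conditioning variables. The later increments of $B$ are independent of all of these. So the $U_k$ are independent of each other and of $B$. Also, $\xi_k$ is a function of $(B_{\cdot\wedge t_{k-1}},U_1,\dots,U_k)$.

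Let $\eta>0$ be small, and let $\Phi$ be the standard normal distribution function. Using independent Brownian bridges and increments, build an $\mathbb H$-adapted scalar process $R$ with Wiener law, independent of $B$, such that
$$R_{t_{k-1}+\eta}-R_{t_{k-1}}=\sqrt\eta\,\Phi^{-1}(U_k).$$
Let $\tau'$ vanish on the intervals $(t_{k-1},t_{k-1}+\eta]$ and equal $\tau$ elsewhere. Then $\tau'$ is a predictable functional of $L=(B,R)$, and $\epsilon:=\|\tau'-b^{1/2}\|_{L^2}$ can be made arbitrarily small.

Let $\nu'$ be the law of $Y'=\int\tau'dB$. Proposition 5.2, the triangle inequality for $\mathsf B$ and Doob's inequality give
$$d_{\mathfrak c}(\mu,\nu')^{1/2}\le v(\pi)^{1/2}+\epsilon,\qquad E\|Y'-Y\|_\infty^2\le4\epsilon^2.$$
This proves (1). It also shows that the approximating laws $\nu_n$ can be chosen with $E_{\nu_n}[f]\to E_\nu[f]$.

For (3), suppose $d_{\rm vol}(\mu,\nu)\le\delta^2$ and fix $\lambda\in(0,1)$. Mixing with the identity coupling gives
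$$d_{\mathfrak c}\big(\mu,(1-\lambda)\nu_n+\lambda\mu\big)\le(1-\lambda)\,d_{\mathfrak c}(\mu,\nu_n)\le\delta^2$$
for large $n$. Letting $n\to\infty$ and then $\lambda\to0$ gives $V_{\mathfrak c}(\delta)\ge E_\nu[f]$. The reverse inequality in (3) follows from $d_{\rm vol}\le d_{\mathfrak c}$. ∎

*Proof of Proposition 4.4.* Write $Y=\int b^{1/2}dB$ on a causal extension of $\nu$. Choose a predictable orthogonal $O$ with $\|b^{1/2}-a^{1/2}O\|=\mathsf B(a,b)$, and put $X=\int a^{1/2}O\,dB$. This martingale has a deterministic bracket. Hence it has law $\mu$, and its increments are independent of the joint past. The coupling is therefore bicausal, and its cost is $E_\nu\int\mathsf B(a,b)^2dt$. Lemma 5.1(a) gives the matching lower bound. ∎

## 6 Proofs for the limit of small balls

**Lemma 6.1.** *Let $\nu_n\in\mathscr M(\mathcal X)$ and $\pi_n\in\Pi_{\mathfrak c}(\mu,\nu_n)$, with $v(\pi_n)\to0$. Along a subsequence, $\pi_n$ converges to some $\pi\in\Pi_{\mathfrak c}(\mu,\nu)$ with $\nu\in\mathscr M(\mathcal X)$ and $v(\pi)=0$. Along that subsequence, $E_{\nu_n}[f]\to E_\nu[f]$ for every payoff $f$.*

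*Proof.* By (2.1),
$$\|a-b\|\le\mathsf B(a,b)\big(2\sqrt{\operatorname{tr}a}+\mathsf B(a,b)\big).$$
Hence $E_{\pi_n}\int_0^T\|a-b\|\,dt\to0$. The brackets under $\nu_n$ therefore converge in law to $[\![X]\!]$, and the variables $[Y]_T$ are uniformly integrable. By (W1), the sequence $(\nu_n)$ is tight.

Stop $Y$ when $[Y]$ reaches a level $R$. The stopped process is bounded in $L^4$, uniformly in $n$. The squared supremum of the remainder has mean at most $4E_{\nu_n}[([Y]_T-R)^+]$. So $\|Y\|_\infty^2$ is uniformly integrable, which gives the convergence of payoffs.

By (W2), any limit $\nu$ belongs to $\mathscr M(\mathcal X)$. Lemma 5.1(b) completes the proof. ∎

*Proof of Theorem 4.5.* The formula for $V_{\mathfrak c}(0+)$ follows from Theorem 4.1(3) and Lemma 6.1.

Write $\mathbb A=\mathbb F^{[\![X]\!]}$. Under (R1), the conditional law of $X_{\cdot\wedge t}$ given $\mathcal A_T$ depends only on $[\![X]\!]_{\cdot\wedge t}$. So (R1) implies that $\mathbb A$ is immersed in $\mathbb F^X$.

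*Sufficiency.* Assume (R1) and (R2), and realize $\nu\in\mathscr N(\mu)$ on a causal extension with $[\![Y]\!]=[\![X]\!]$. Then $\mathbb A\subset\mathbb F^Y\subset\mathbb H$, and $\mathbb A$ is immersed in $\mathbb H$. Hence $\mathbb A$ is immersed in $\mathbb F^Y$.

Let $N$ be a bounded $\mathbb A$-martingale. The bracket of its purely discontinuous part is the sum of the squared jumps, so that part is orthogonal to $Y$. Its continuous part is orthogonal to $Y$ by (R2), localization and the Kunita–Watanabe inequality.

For a deterministic step function $\lambda$, let
$$\mathcal E=\exp\Big(\mathrm i\int\lambda\cdot dY+\frac12\int\lambda\cdot a\lambda\,dt\Big).$$
Let $\vartheta$ be the first time that $[X]$ reaches $R$, capped at $T$. The stopped process $\mathcal E^\vartheta$ is a bounded $\mathbb F^Y$-martingale orthogonal to $N$, so $E[N_T\mathcal E_\vartheta]=E[N_T]$. As $N$ is arbitrary, $E[\mathcal E_\vartheta\mid\mathcal A_T]=1$.

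On the event $\{[X]_T<R\}\in\mathcal A_T$, this identifies the conditional characteristic function of $Y$. Letting $R\to\infty$, we find that $Y$ is an Ocone martingale. Its bracket is that of $X$, so $\nu=\mu$.

*Necessity.* Let $\mu$ be rigid, and let $B$ be an independent Brownian motion. The law of the Ocone martingale $\int a^{1/2}dB$ lies in $\mathscr N(\mu)$. This proves (R1).

Suppose that (R2) fails for $N$. Define the $\mathbb A$-predictable process
$$\varrho_t=\limsup_{l\to\infty}l\,([N]_t-[N]_{t-1/l}).$$
The singular part of $d[N]$ is carried by $\{\varrho=\infty\}$, so $d[N]=\varrho\,dt$ on $\{\varrho<\infty\}$. For some basis vector $e_k$, the set
$$S=\{0<\varrho<\infty,\ a^{1/2}e_k\ne0\}$$
has positive $P\otimes dt$ measure.

Replace the $k$th coordinate of $B$ by $\int1_S\varrho^{-1/2}dN+\int1_{S^c}dB^k$. Since $\mathbb A$ is immersed in $\mathbb F^X$, Lévy's theorem shows that the result $B'$ is a Brownian motion of the extension. So $Y=\int a^{1/2}dB'$ has its law in $\mathscr N(\mu)$.

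With $\varphi=1_S\,a^{1/2}e_k/|a^{1/2}e_k|$, we have
$$E\Big[N_T\int_0^T\varphi\cdot dY\Big]=E\int_0^T1_S\,|a^{1/2}e_k|\,\varrho^{1/2}dt>0.$$
Both $N_T$ and $\varphi$ are functionals of the bracket, so the left-hand side depends only on the law of $Y$. Under $\mu$ it vanishes, because $X$ and $-X$ have the same law by (R1). This contradicts rigidity. ∎

## 7 Proof of the regime-switching expansion

### 7.1 An entropy balance

A *system* consists of a causal extension of $\mu$, a filtration $\mathbb G\subset\mathbb H$, and a regular $\mathbb G$-martingale $Y$ with $d[Y]=\tau^2dt$ and $\tau\ge0$. We consider only systems with
$$v:=E\int_0^T(\tau-\sigma)^2dt\le1.$$
Constants are uniform over systems, and time integrals run over $[0,T]$.

Let $p_j$ be the càdlàg optional projection of $1_{\{Z=j\}}$ on $\mathbb G$. By immersion, $Z$ has generator $Q$ in $\mathbb H$. Hence $M_j=p_j-\int_0^\cdot(pQ)_j\,dt$ is a bounded $\mathbb G$-martingale.

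Define $\beta_j$ by $d[Y,M_j]=\tau\beta_j\,dt$, with $\beta_j=0$ where $\tau=0$. Then $\sum_j\beta_j=0$ and $\beta_j^2\,dt\le d[M_j^c]$. Put
$$\bar s=\sum_jp_js_j,\qquad\mathrm{Var}=\sum_{i<j}p_ip_j(s_i-s_j)^2,\qquad r=1-\max_jp_j,$$
$$k=\sum_jp_j(\tau-s_j)^2=(\tau-\bar s)^2+\mathrm{Var}.$$
We call a state that maximizes $p_j$ *leading*. We have
$$v=E\int k\,dt,\qquad r/C\le\mathrm{Var}\le Cr,\qquad E\int|\beta|^2dt\le E[p]_T\le C.\tag{7.1}$$

Apply Itô's formula to $\sum_jp_ju_j(t,Y_t)$. By (4.1), its drift is
$$\tau\sum_j\beta_j\partial_xu_j+\frac12\sum_jp_j(\tau^2-s_j^2)\partial_x^2u_j.$$
The expected integral of the second term is $O(\sqrt v)$ by the Cauchy–Schwarz inequality. Therefore
$$E[g(Y_T)]-E[g(X_T)]=E\int G\,dt+O(\sqrt v),\qquad G=\tau\sum_{j\ne i}\beta_jD_{ij}(t,Y_t).\tag{7.2}$$
The value of $G$ does not depend on $i$, and we always take $i$ leading.

For $\varepsilon\in(0,1)$, let $\ell=\log(2/\varepsilon)$. Define $h$ by $h(0)=0$ and $h'(x)=\log\frac{x+\varepsilon}2$. On $[0,1]$ this function is convex and bounded uniformly in $\varepsilon$, and $|h'|\le\ell$. By Itô's formula, the process
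$$A_j=h(p_j)-h(p_j(0))-\int_0^\cdot h'(p_{j-})\,dp_j$$
is increasing, and
$$dA_j\ge\frac{d[M_j^c]}{2(p_j+\varepsilon)},\tag{7.3}$$
with equality if $p$ is continuous. Taking expectations in the definition gives $E[A_j(T)]\le C\ell$.

The next lemma is a weighted version of the classical link between information and filtering error (Duncan, 1970). We write $e_i$ for the vertices of the simplex.

**Lemma 7.1.** *Consider a sequence of systems and of parameters $\varepsilon$, with $v\to0$, $\varepsilon\to0$ and $E\int r\,dt\le\varepsilon\ell^2$. Let $\Gamma(t,y,p)$ belong to $C_b^{1,2,2}$. Then*
$$E\int\Gamma(t,Y_t,p_{t-})\,dA_j=\ell\,E\int1_{\{Z_t\ne j\}}\,q_{Z_tj}\,\Gamma(t,X_t,e_{Z_t})\,dt+o(\ell).$$

*Proof.* The process $H=h(p_j)$ is bounded, and it is the sum of a martingale and a process of expected variation $O(\ell)$. Itô's formula for $H^2$ therefore gives $E[H]_T\le C\ell$.

The process $\Gamma_t=\Gamma(t,Y_t,p_t)$ is bounded and satisfies $E[\Gamma]_T\le C$. It is the sum of a martingale and a process of expected variation $O(1)$. Integration by parts and the Kunita–Watanabe inequality give $E\int\Gamma_-\,dH=O(\sqrt\ell)$. Since $p_jh'(p_j)$ is bounded, we obtain
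$$E\int\Gamma_-\,dA_j=\sum_{i\ne j}q_{ij}\,E\int\Gamma_t\,p_i\log\frac2{p_j+\varepsilon}\,dt+O(\sqrt\ell).$$

Fix $\alpha\in(0,1)$. The set $\{r>\varepsilon^\alpha\}$ has $P\otimes dt$ measure at most $\varepsilon^{1-\alpha}\ell^2$, which tends to $0$. Outside this set, either $p_i\le\varepsilon^\alpha$ or $p_j\le\varepsilon^\alpha$. In the second case the logarithm lies between $\alpha\log(1/\varepsilon)$ and $\ell$. As $\alpha$ is arbitrary, replacing the logarithm by $\ell$ costs $o(\ell)$.

Next, $\Gamma_tp_i=\Gamma(t,Y_t,e_i)p_i+O(r)$. It remains to find the limit of
$$E\int\Gamma(t,Y_t,e_i)\,p_i\,dt=E\int\Gamma(t,Y_t,e_i)\,1_{\{Z_t=i\}}\,dt.$$
By Lemma 6.1 and rigidity, every subsequence of the laws of $(X,Y)$ has a limit point under which $Y\sim\mu$ and $[Y]=[X]$. Since $Z$ is a function of $[X]$, the pair $(Y,Z)$ has the law of $(X,Z)$ under any such limit. Now apply (W3). ∎

### 7.2 The upper bound

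Let $\delta\to0$, and take any laws $\nu_\delta$ with $d_{\mathfrak c}(\mu,\nu_\delta)\le\delta^2$. By Theorem 4.1(1), they are realized by systems with $\mathbb G=\mathbb F^Y$ and $v\le\delta^2$.

Take $\varepsilon=\delta^2/\log(1/\delta)$, so that $\ell\sim2\log(1/\delta)$. By (7.1), Lemma 7.1 applies. Use it with $\Gamma_j=\sum_{i\ne j}p_i\gamma_{ij}$, and put
$$J=\sum_j\frac{\Gamma_j\beta_j^2}{p_j+\varepsilon}.$$
By (7.3),
$$E\int J\,dt\le2\ell K+o(\ell).\tag{7.4}$$

Fix $\eta\in(0,1/2)$ and let $i$ be leading. Since $p_i\ge1/n$, we have $|\tau-s_i|\le C\sqrt k$. Hence
$$G=s_i\sum_{j\ne i}\beta_jD_{ij}+O(\sqrt k\,|\beta|).$$
If $r>\eta$, then $k\ge\eta/C$, so $|G|\le C_\eta\sqrt k\,|\beta|$. If $r\le\eta$, then
$$\sum_{j\ne i}p_j(s_j-s_i)^2\le\frac k{1-\eta},\qquad\gamma_{ij}\le\frac{\Gamma_j}{1-\eta}\quad(j\ne i).$$
In that case apply the Cauchy–Schwarz inequality with weights $(p_j+\varepsilon)(s_j-s_i)^2$. In both cases,
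$$G\le(1-\eta)^{-1}(k+C\varepsilon)^{1/2}J^{1/2}+C_\eta\sqrt k\,|\beta|.$$
Integrating, and using (7.1), (7.2) and (7.4), we get
$$E[g(Y_T)]-E[g(X_T)]\le(1-\eta)^{-1}(\delta^2+C\varepsilon)^{1/2}\big(2\ell K+o(\ell)\big)^{1/2}+C_\eta\delta.$$
Divide by $\delta\sqrt{\log(1/\delta)}$, and let $\delta\to0$ and then $\eta\to0$. The upper limit is at most $2\sqrt K$.

### 7.3 The lower bound

Fix $\eta>0$; constants may now depend on it. For $i\ne j$ let
$$\xi_{ij}=\frac{s_iD_{ij}}{(s_j-s_i)^2},\qquad w_{ij}=\frac1{\eta+\xi_{ij}^2}.$$
These functions belong to $C_b^{1,2}$, and $w_{ij}$ is bounded away from zero. For large $\kappa$, define vectors in $\mathbb R\times\mathbb R^n$ by
$$\theta_j(t,y,p)=\kappa\sum_{i\ne j}p_iw_{ij}\,(\xi_{ij},\sqrt\eta\,e_j),\qquad\bar\theta=\sum_jp_j\theta_j.$$

*The coupling.* Let $W'$ be an independent $n$-dimensional Brownian motion. Starting from $Y_0=0$ and $p(0)=e_{Z_0}$, solve
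$$dB=(\theta_{Z_t}-\bar\theta)\,dt+d(W,W'),\qquad dp_j=(pQ)_j\,dt+p_j(\theta_j-\bar\theta)\cdot dB,\qquad dY=\bar s\,dB^0.$$
Here $B^0$ is the first coordinate of $B$. The simplex is invariant, and on it the coefficients are bounded and Lipschitz. So there is a unique strong solution on the causal extension $\mathbb H=\mathbb F^{Z,W,W'}$.

Let $\mathbb G$ be generated by the observation $\mathcal O=\int\theta_Z\,dt+(W,W')$. Since $dB=d\mathcal O-\bar\theta\,dt$, the pair $(Y,p)$ solves a Lipschitz equation driven by $\mathcal O$. Thus $Y$, $p$ and the $\theta_j$ are $\mathbb G$-adapted.

For these bounded processes $\theta_j$, the conditional law of $Z_t$ given $\mathcal G_t$ is the unique simplex-valued solution of Wonham's equation (Liptser and Shiryaev, 2001, Chapter 9). That is the equation solved by $p$. Hence $p$ is the filter, and the innovation $B$ is a $\mathbb G$-Brownian motion.

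So $Y$ is a regular $\mathbb G$-martingale, with
$$\tau=\bar s,\qquad\beta_j=p_j(\theta_j^0-\bar\theta^0),\qquad d[M_j]=p_j^2|\theta_j-\bar\theta|^2dt.$$
In $\mathbb H$, the process $Y-X$ equals $\int(\bar s-\sigma)\,dW$ plus an absolutely continuous process. The cost of this causal coupling is therefore $v=E\int\mathrm{Var}\,dt$.

*A priori bounds.* Take $\varepsilon=\kappa^{-2}$. The $e_j$-coordinate of $\theta_j-\bar\theta$ is at least $\kappa(1-p_j)^2/C$. If $j$ is not leading, then $p_j\le1/2$, and so $|\theta_j-\bar\theta|\ge\kappa/C$.

Use $E[M_j]_T\le C$, together with $E[A_j(T)]\le C\ell$ and $p_j^2/(p_j+\varepsilon)\ge p_j-\varepsilon$. These give
$$\kappa^2E\int r^2dt\le C,\qquad\kappa^2E\int r\,dt\le C\ell.\tag{7.5}$$
In particular $v\to0$, and Lemma 7.1 applies as $\kappa\to\infty$.

*Asymptotics.* If $i$ is leading and $j\ne i$, then
$$\theta_j-\bar\theta=\kappa\,w_{ij}(\xi_{ij},\sqrt\eta\,e_j)+O(\kappa r),\qquad|\theta_j-\bar\theta|^2=\kappa^2w_{ij}+O(\kappa^2r).$$
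If $i$ is not leading, then $p_i^2\le r^2$. Let $\psi_{ij}\in C_b^{1,2}$ and take $\Gamma=p_i^2\psi_{ij}/w_{ij}$. In both cases,
$$\Gamma\,dA_j=\Big(\tfrac12\kappa^2\psi_{ij}\,p_i^2p_j+O(1+\kappa^2r^2)\Big)dt.$$
Summing over all pairs $i\ne j$, Lemma 7.1 and (7.5) yield
$$\kappa^2\sum_{i\ne j}E\int\psi_{ij}(t,Y_t)\,p_i^2p_j\,dt=2\ell\,\langle\psi/w\rangle+o(\ell).\tag{7.6}$$

The same case distinction, with the identity $s_iD_{ij}\xi_{ij}=\gamma_{ij}$, gives
$$\mathrm{Var}=\sum_{i\ne j}(s_j-s_i)^2p_i^2p_j+O(r^2),\qquad G=\kappa\sum_{i\ne j}w_{ij}\gamma_{ij}\,p_i^2p_j+O(\kappa r^2),$$
where the sums again run over all pairs. Let $K'=\langle(s_j-s_i)^2\rangle$, and note that $(s_j-s_i)^2/w_{ij}=\gamma_{ij}+\eta(s_j-s_i)^2$. By (7.2), (7.5) and (7.6),
$$v=\frac{2\ell}{\kappa^2}\big(K+\eta K'+o(1)\big),\qquad E[g(Y_T)]-E[g(X_T)]=\frac{2\ell}\kappa\big(K+o(1)\big).$$

Given a small $\delta$, choose $\kappa$ so that $2\ell\kappa^{-2}(K+\eta K'+\eta)=\delta^2$. Then $v\le\delta^2$ for small $\delta$, and $\ell\sim2\log(1/\delta)$. Hence
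$$\liminf_{\delta\downarrow0}\frac{V_{\mathfrak c}(\delta)-E_\mu[f]}{\delta\sqrt{\log(1/\delta)}}\ge\frac{2K}{\sqrt{K+\eta K'+\eta}}.$$
Letting $\eta\to0$ completes the proof of Theorem 4.6. ∎

## 8 Auxiliary proof

*Proof of Lemma 3.1.* We first make $W$ nearly independent of $L$ by adding a drift. We then steer it along the past increments of $L$.

*Step 1.* On each dyadic interval $[s,s']$ of generation $n$, set
$$W^n_t-W^n_s=W_t-W_s-\int_s^t\frac{W_u-W_s}{u-s}\,du.$$
A covariance computation shows that $W^n$ has Wiener law and is independent of the values of $W$ on this dyadic grid (Jeulin and Yor, 1990). It is adapted, and $W^n-W$ is absolutely continuous.

For $\xi\in L^2$, the variable $E[\xi\mid W]$ is the $L^2$ limit of its conditional expectations given the grid values. Since $W^n$ is a function of $W$ that is independent of those values,
$$E[\xi\mid W^n]\to E[\xi]\quad\text{in }L^2.\tag{8.1}$$

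*Step 2.* Fix a dyadic grid $t_k=kh$, and take $n$ so large that the grid of Step 1 refines it. Fix a finite partition of $\mathbb R^m$ into cells of positive $N(0,hI)$ measure. Let $\chi_k$ be the cell containing $L_{t_k}-L_{t_{k-1}}$. The $\chi_k$ are independent, with a common law $\rho$.

Apply (8.1) to the indicators of the possible values of $(\chi_1,\dots,\chi_k)$. It follows that the conditional law of $\chi_k$ given
$$\mathcal K_k=\sigma(\chi_1,\dots,\chi_{k-1},W^n_{\cdot\wedge t_k})$$
converges to $\rho$ in probability. A conditional maximal coupling, using a fresh independent variable, gives $\chi_k'$ with conditional law $\rho$ given $\mathcal K_k$ and with $P(\chi'_k\ne\chi_k)\to0$.

Using another fresh variable, draw $\zeta_{k+1}$ from $N(0,hI)$ conditioned on the cell $\chi'_k$. Let $\zeta_1$ be an independent $N(0,hI)$ variable. Each $\zeta_{k+1}$ is $\mathcal H_{t_k}$-measurable.

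The variables $\zeta_1,\dots,\zeta_k$ are determined by $\mathcal K_k$ and the earlier auxiliary variables. So $\zeta_{k+1}$ has law $N(0,hI)$ and is independent of $(\zeta_1,\dots,\zeta_k,W^n_{\cdot\wedge t_k})$. The increments of $W^n$ after $t_k$ are independent of $\mathcal H_{t_k}$. Hence the $\zeta_k$ are independent of each other and of $W^n$.

*Step 3.* Set $L'_0=0$, and on $[t_{k-1},t_k)$ define
$$L'_t=L'_{t_{k-1}}+\frac{t-t_{k-1}}h\,\zeta_k+(t_k-t)\int_{t_{k-1}}^t\frac{dW^n_u}{t_k-u}.$$
The last term is a Brownian bridge independent of the $\zeta$'s. So $L'$ extends to a continuous adapted process with Wiener law. The bridge differs from the increment of $W^n$ by an integrable drift, so $L'-W$ is absolutely continuous.

With probability tending to one as $n\to\infty$, the variables $\zeta_{k+1}$ and $L_{t_k}-L_{t_{k-1}}$ lie in the same cell for every $k$. Choose the cells to have small diameter, apart from one cell of small probability. Then
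$$\max_k|L'_{t_k}-\zeta_1-L_{t_{k-1}}|$$
is as small in probability as we wish.

Both $L$ and $L'$ have Wiener law, so their oscillations over intervals of length $h$ tend to zero in probability as $h\to0$, and so does $\zeta_1$. Choosing first $h$, then the cells, and then $n$ makes $\|L'-L\|_\infty$ arbitrarily small in probability. ∎
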